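# Fusion frames and the accuracy of a shared sensor: the exponent 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the sensing model of Aceska, Bouchot and Li, one matrix measures the projections of a signal onto all the subspaces of a fusion frame. We ask how many rows this matrix needs to be an isometry up to an error $\delta$ on every subspace. Johnson–Lindenstrauss bounds grow like $\delta^{-2}$. We show that the correct exponent is $2/3$. For subspaces of dimension at most $r$, an upper frame bound $D\ge3$, $\delta\le D^{-1/2}$ and a large enough ambient dimension $N$, the worst case is $r(D/\delta)^{2/3}$ rows, up to logarithmic factors in $r$ and $N$. We also prove the bound $O(r\log(2r)\sqrt D/\delta)$, which involves neither $N$ nor the number of subspaces.

**Keywords.** Fusion frame; restricted isometry; dimension reduction; discrepancy

## 1. Problem statement

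Let $W_1,\dots,W_n$ be nonzero subspaces of $\mathbb R^N$ with orthogonal projections $P_i$. They form a *fusion frame* with bounds $0<C\le D$ if
$$CI\preceq S:=\sum_{i=1}^nP_i\preceq DI .$$
Aceska, Bouchot and Li [1] observe a signal $x$ through $n$ copies of a single low-resolution sensor $A\in\mathbb R^{m\times N}$:
$$y^{(i)}=AP_ix+e^{(i)},\qquad 1\le i\le n. \tag{1.1}$$
Their partial restricted isometry property asks that $A$ nearly preserve the norms of the sparse vectors in each $W_i$. We consider its strongest form, which allows dense local signals.

**Definition 1.** For $0<\delta<1$, a matrix $A$ is a *$\delta$-sensor* for the fusion frame if
$$(1-\delta)\|f\|^2\le\|Af\|^2\le(1+\delta)\|f\|^2\qquad\text{for all } i \text{ and all } f\in W_i .$$
Let $m^*(N,r,D,\delta)$ be the least $m$ such that every fusion frame of $\mathbb R^N$ with upper bound $D$ and $\dim W_i\le r$ has a $\delta$-sensor with $m$ rows.

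In [1, Section 4] the sensor is random, and the frame bounds play no part in the number of its rows. We ask what the bound $D$ is worth when the sensor is designed for the fusion frame.

### 1.1. Examples

**1.1.1. Fusion without local solvers.** With a $\delta$-sensor, each station can simply report $P_iA^Ty^{(i)}$. For a tight fusion frame and noiseless data, fusing these reports recovers $x$ with relative error at most $\delta$ (Proposition 5.1). The dependence of $m^*$ on $\delta$ therefore bounds the cost of accuracy in this scheme.

**1.1.2. Several orthonormal bases.** The lines spanned by $D$ orthonormal bases form a fusion frame with bound $D$. For two bases of $\mathbb C^N$, Idel and Wolf [9] showed that some vector has unimodular coordinates in both. This is an exact sensor with one complex row. For any fixed number of bases, our results give a $\delta$-sensor with $O(1/\delta)$ rows in every dimension.

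### 1.2. Contributions

Throughout, $J=\lfloor\log_2r\rfloor+1$. In particular $J=1$ for ordinary unit-norm frames.

**Theorem 1.1.** *For all $N,r,D\ge1$ and $0<\delta<1$,*
$$m^*(N,r,D,\delta)\le1250\,r\Big(\frac{JD}{\delta}\Big)^{2/3}\log_2(2N). \tag{1.2}$$
*If $D\ge3$, $\delta\le D^{-1/2}$ and $N\ge r(D/\delta)^{4/3}$, then*
$$m^*(N,r,D,\delta)\ge\frac r{400}\Big(\frac D\delta\Big)^{2/3}. \tag{1.3}$$

**Theorem 1.2.** *For all $N,r,D\ge1$ and $0<\delta<1$,*
$$m^*(N,r,D,\delta)\le1000\,rJ\,\frac{\sqrt D}{\delta}.$$

In the range of (1.3), the best worst-case distortion with $m$ rows is thus $D(r/m)^{3/2}$, up to logarithms. A Gaussian sensor has distortion of order $(r/m)^{1/2}$ already on one subspace. At $\delta=D^{-1/2}$, Theorem 1.2 matches (1.3) up to a factor $O(J)$.

Both upper bounds come from one construction. It starts with $A=0$ and a *reserve* $R=I$, and transfers $R$ into $A^TA$ by alternating two steps.

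1. Relax the exact isometry constraints on those parts of the subspaces where the reserve has become small.
2. Decrease the reserve, keeping the remaining constraints exact and the relaxed ones nearly satisfied.

Working in one block of rows gives Theorem 1.2. Opening a new block whenever the rank of $R$ has halved gives (1.2).

Section 2 discusses earlier work and collects some tools. Section 3 proves the lower bound, and Section 4 the upper bounds. Section 5 returns to signal recovery.

## 2. General tools and context

### 2.1. Dimension reduction

The random method of Johnson and Lindenstrauss [11] gives a $\delta$-sensor with $O((r+\log n)/\delta^2)$ rows; see [7]. Random sensors shared between channels are studied in [6], and an analogous rank reduction for semidefinite programs in [15].

For the pairwise distances between $n$ points of $\mathbb R^N$, Jain [10] recently proved the sharp dimension bound $O(\min\{N,n,\delta^{-2}\log(2+\delta^2n)\})$. It matches the lower bounds of Larsen and Nelson [12] and of Alon and Klartag [3]. So $\delta^{-2}$ cannot be improved for arbitrary families of vectors. Lower bounds for preserving only distances between near neighbours appear in [14].

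At the other extreme, the theorem of Barvinok [4] and Pataki [13] gives an exact sensor with $O(r\sqrt n)$ rows.

For comparison, take $r=1$, $D=3$ and $\delta=N^{-1/2}$. The bounds of order $\delta^{-2}$ give no reduction, and the exact bound gives $O(N^{1/2})$ rows. Theorem 1.1 places the answer between constant multiples of $N^{1/3}$ and $N^{1/3}\log N$.

### 2.2. Linear algebra

We write $\langle X,Y\rangle=\operatorname{tr}(X^TY)$ and use four standard facts.

**(F1)** The unit sphere of a $d$-dimensional space has a $1/4$-net of at most $9^d$ points. The norm of a bilinear form is at most twice its largest absolute value on a pair of such nets.

**(F2)** If $0\preceq R'\preceq R$ and $X$ is symmetric, then $\operatorname{tr}(R'XR'X)\le\operatorname{tr}(RXRX)$.

**(F3)** A symmetric matrix with positive entries has a simple largest eigenvalue, with a positive eigenvector.

**(F4)** Let $\mathcal T(t)=\mathcal T_0+t\mathcal T_1+t^2\mathcal T_2+O(t^3)$ be symmetric. Suppose $\mathcal T_0$ has eigenvalues $\lambda_1>\lambda_2\ge\cdots$ and orthonormal eigenvectors $z_l$. Then
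$$\lambda_{\max}(\mathcal T(t))=\lambda_1+t\langle z_1,\mathcal T_1z_1\rangle+t^2\Big(\langle z_1,\mathcal T_2z_1\rangle+\sum_{l\ge2}\frac{\langle z_l,\mathcal T_1z_1\rangle^2}{\lambda_1-\lambda_l}\Big)+O(t^3).$$

### 2.3. Discrepancy methods

Our construction borrows from discrepancy theory. Keeping heavy constraints exact until they become light goes back to Beck and Fiala [5], and Jain [10] uses discrepancy ideas for rank reduction.

The closest source is the algorithm of Guo, Fang and Lu [8] for the Komlós problem, which builds on work of Bansal and Jiang and of Guillen and Kobzar. We take three ideas from it:

- the top eigenvalue of a weighted Gram matrix serves as the potential;
- a deposit in the potential pays for constraints added later;
- a dimension count produces a direction of negative curvature.

We apply them to quadratic constraints, with a positive semidefinite reserve in place of the unsigned coordinates. The gain from $\delta^{-1}$ to $\delta^{-2/3}$ uses the quadratic structure. A vector that enters a fresh block of rows with little reserve stays short in that block, so its squared norm reacts only weakly to changes of the block.

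## 3. Fusion frames that require many rows

We first recall a highly redundant family that forces large rank. We then encode it in a fusion frame of small redundancy.

### 3.1. Pairs of blocks

Let $k\ge4$ and $q=\max\{1,\lfloor r/2\rfloor\}$, so that $q\ge r/3$. Let $G=G_1\oplus\dots\oplus G_k$ be an orthogonal sum of $q$-dimensional spaces. Define a family $\mathcal V$ of subspaces as follows.

- If $r\ge2$, it consists of the spaces $G_s\oplus G_t$ with $s<t$.
- If $r=1$, it consists of the lines spanned by $g_s\pm g_t$ with $s<t$, where $g_s\in G_s$ is a unit vector.

In both cases $|\mathcal V|\le k(k-1)$ and $\sum_{V\in\mathcal V}P_V=(k-1)P_G$. The next lemma is the familiar trace bound on rank, as in [2].

**Lemma 1.** *An $\eta$-sensor for $\mathcal V$ with $\eta\le k^{-1/2}$ has at least $kq/40$ rows.*

*Proof.* Let $X$ be the compression of $A^TA$ to $G$, with blocks $X_{st}$. The hypothesis gives $\|X_{st}\|\le\eta$ for $s\ne t$, and $\|X_{ss}\|\le2(1+\eta)\le3$. Averaging over $\mathcal V$ gives $\operatorname{tr}X\ge(1-\eta)kq\ge kq/2$. Hence
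$$\operatorname{rank}X\ge\frac{(\operatorname{tr}X)^2}{\|X\|_F^2}\ge\frac{(kq/2)^2}{9kq+k^2q\eta^2}\ge\frac{kq}{40}.\qquad\square$$

### 3.2. Reducing the redundancy

*Proof of (1.3).* Put $k=\lfloor(D/4\delta)^{2/3}\rfloor$. If $k\le3$, the trivial bound $m^*\ge r$ suffices. Assume $k\ge4$, and let $\theta=\min\{1,D/2k\}$.

For each $V\in\mathcal V$ introduce a copy $E_V$, orthogonal to $G$ and to all other copies, with an isometry $\iota_V:V\to E_V$. Our fusion frame consists of the subspaces
$$E_V,\qquad W_V^\pm=\{\sqrt{1-\theta}\,\iota_Vv\pm\sqrt\theta\,v:\ v\in V\}.$$
The cross terms of the two signs cancel, so its frame operator is
$$(3-2\theta)\sum_VP_{E_V}+2\theta(k-1)P_G\preceq DI.$$
The ambient dimension is at most $k^2r\le N$. We complete it to $N$ with orthogonal lines.

Let $A$ be a $\delta$-sensor, let $v\in V$ be a unit vector, and let $w^\pm\in W_V^\pm$ be the corresponding unit vectors. The parallelogram law gives
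$$\tfrac12\big(\|Aw^+\|^2+\|Aw^-\|^2\big)=(1-\theta)\|A\iota_Vv\|^2+\theta\|Av\|^2 .$$
So $|\|Av\|^2-1|\le\eta:=(2-\theta)\delta/\theta$.

If $\theta<1$, then $\eta\le4k\delta/D\le k^{-1/2}$. If $\theta=1$, then $k\le D$ and $\eta=\delta\le k^{-1/2}$. In both cases Lemma 1 gives $m\ge kr/120$. Since $k\ge\frac45(D/4\delta)^{2/3}$, this proves (1.3). $\square$

*Remark 3.1.* For $D=3$ the fusion frame above, before completion, is tight with bound $3-3/k$. Tightness therefore does not improve the exponent.

## 4. Construction of the sensor

Fix a fusion frame with upper bound $D$ and $\dim W_i\le r$. Fix also an integer $b\ge32$, the number of rows in a block, to be chosen in Section 4.4. Set
$$\varepsilon=\frac\delta{4J},\quad \nu=\frac{32rD}b,\quad p=9r,\quad M=2\cdot81^r,\quad\Lambda_0=16MJD\nu,\quad\gamma=\frac{\Lambda_0}{2MnJ}.$$

### 4.1. States and their potential

A *state* is a pair $(A,R)$, where $A$ has $N$ columns and $0\preceq R\preceq I$. Its error is
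$$\Xi=A^TA+R-I .$$

**Bookkeeping.** Each $W_i$ is the orthogonal sum of a *locked* subspace $V_i$, of dimension $h_i$, and of $j_i\le J$ *released pieces*. Each piece carries a $1/4$-net as in (F1), and the pieces are ordered by their time of release.

A *monitor* of $W_i$ is a pair $a=(f,g)$ of the following kind. The vector $g$ is in the net of a piece of $W_i$, and $f$ or $-f$ is in the net of that piece or of an earlier piece of $W_i$. One release creates at most $M$ monitors. For each monitor put
$$Q_a=ff^T+gg^T,\quad u_a=\sqrt{\frac{\operatorname{tr}(RQ_a)}{2\nu}},\quad\sigma_a=\varepsilon(2-u_a)-f^T\Xi g,\quad w_a=\Big(\frac\varepsilon{\sigma_a}\Big)^p .$$

**Potential.** The deposit for future releases, and the reserve modified by it, are
$$\Theta=\frac1{2JD}\sum_i(J-j_i)P_i\preceq\tfrac12I,\qquad\widetilde R=R^{1/2}\big(I-R^{1/2}\Theta R^{1/2}\big)^{-1}R^{1/2}.$$
We have $R\preceq\widetilde R\preceq2R$. Moreover $\widetilde R$ is monotone in $R$. For invertible $R$ this follows from $\widetilde R=(R^{-1}-\Theta)^{-1}$, and in general by continuity.

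When all $\sigma_a>0$, let $\Lambda$ be the largest eigenvalue of the matrix
$$\Gamma_{aa'}=\sqrt{w_aw_{a'}}\,\big(\operatorname{tr}(\widetilde RQ_a\widetilde RQ_{a'})+\gamma\big).$$
If there are no monitors, put $\Lambda=0$.

The matrix $\Gamma$ is the Gram matrix of the vectors $\sqrt{w_a}\,x_a$, where $x_a=(\widetilde R^{1/2}Q_a\widetilde R^{1/2},\sqrt\gamma)$. It therefore has the same nonzero spectrum as $\sum_aw_a\,x_a\otimes x_a$.

Let $\Pi$ be the projection onto the range of $R$. On that range, $\widetilde R$ has the inverse $T=R^{-1}-\Pi\Theta\Pi$. Thus $\Lambda$ is the least constant such that
$$\sum_aw_a\big(\langle Z,Q_a\rangle+\sqrt\gamma\,s\big)^2\le\Lambda\big(\operatorname{tr}(ZTZT)+s^2\big) \tag{4.1}$$
for all $s\in\mathbb R$ and all symmetric $Z=\Pi Z\Pi$.

**Definition 2.** A state is *admissible* for the current bookkeeping if:

- **(A1)** $f^T\Xi g=0$ for all $i$, $f\in W_i$ and $g\in V_i$;
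- **(A2)** $f^TRf\le\nu$ for every unit vector $f$ in a released piece;
- **(A3)** all $\sigma_a>0$, and $\Lambda\le\Lambda_0\big(1+\frac1{nJ}\sum_ij_i\big)$.

In an admissible state, $u_a\le1$ and $\Lambda\le2\Lambda_0$. The initial state $(0,I)$, with $V_i=W_i$ for all $i$, is admissible.

**Lemma 2.** *In an admissible state, $|f^T\Xi g|<2\varepsilon$ for every monitor, and $\|P_i\Xi P_i\|\le\delta$ for every $i$. For fixed bookkeeping and a fixed number of rows, the admissible states form a compact set.*

*Proof.* The first claim holds because $(f,g)$ and $(-f,g)$ are both monitors.

Write $P_i\Xi P_i$ in blocks along the decomposition of $W_i$. The blocks involving $V_i$ vanish by (A1). By (F1), the others have norm at most $4\varepsilon$, and they form an array of size at most $J\times J$. So $\|P_i\Xi P_i\|\le4J\varepsilon=\delta$.

It follows that $\|AP_i\|^2\le1+\delta$. Since the $W_i$ span $\mathbb R^N$, the admissible set is bounded. The inequality $\gamma w_a\le\Lambda\le2\Lambda_0$ keeps each $\sigma_a$ away from zero, so the set is also closed. $\square$

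In particular, an admissible state with $R=0$ provides a $\delta$-sensor.

### 4.2. Releasing a piece

Call an index $i$ *ready* if $h_i\ge1$ and $\operatorname{tr}(P_iR)\le\nu h_i/2$. The compression of $R$ to $V_i$ then has at least $\lceil h_i/2\rceil$ eigenvalues that are at most $\nu$.

A *release* takes the span of $\lceil h_i/2\rceil$ corresponding eigenvectors out of $V_i$ and makes it a new piece. It replaces $h_i$ by $\lfloor h_i/2\rfloor$, so it occurs at most $J$ times for each $i$.

If no index is ready, then
$$r\sum_ih_i\le\frac{2r}\nu\sum_i\operatorname{tr}(P_iR)\le\frac{2rD}\nu\operatorname{rank}R=\frac b{16}\operatorname{rank}R. \tag{4.2}$$

**Lemma 3.** *A release preserves admissibility.*

*Proof.* Conditions (A1) and (A2) are clear, and the old weights do not change. A new monitor $a=(f,g)$ has $f^T\Xi g=0$, because $g$ was locked. It also has $u_a\le1$. So $\sigma_a\ge\varepsilon$ and $w_a\le1$.

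Let $T$ and $\widetilde R$ refer to the bookkeeping before the release. For a new monitor we have $\operatorname{tr}(\widetilde RQ_a)\le4\nu$ and $Q_a\preceq2P_i$. By Cauchy–Schwarz,
$$\langle Z,Q_a\rangle^2\le\operatorname{tr}(\widetilde RQ_a)\operatorname{tr}(ZTZQ_a)\le8\nu\operatorname{tr}(ZTZP_i).$$
The new monitors therefore add to the left side of (4.1) at most
$$16M\nu\operatorname{tr}(ZTZP_i)+2M\gamma s^2=\frac{\Lambda_0}{JD}\operatorname{tr}(ZTZP_i)+\frac{\Lambda_0}{nJ}s^2 .$$
Meanwhile $T$ becomes $T'=T+\Pi P_i\Pi/(2JD)$, and
$$\operatorname{tr}(ZT'ZT')\ge\operatorname{tr}(ZTZT)+\frac1{JD}\operatorname{tr}(ZTZP_i).$$
The old bound in (A3) is at least $\Lambda_0$. So (4.1) holds after the release with that bound increased by $\Lambda_0/(nJ)$, as (A3) requires. $\square$

### 4.3. Decreasing the reserve

**Proposition 4.1.** *Let $(A,R)$ be admissible with $k=\operatorname{rank}R\ge1$, and let $B$ consist of the last $b$ rows of $A$. Suppose that $\|Bf\|^2\le\tau$ for every net vector $f$, and that*
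$$r\sum_ih_i\le\frac{bk}8,\qquad b\varepsilon^2\ge864\,r\tau\nu. \tag{4.3}$$
*Then there is an admissible state $(A',R')$ with $R'\preceq R$ and $R'\ne R$, in which $A'$ differs from $A$ only in its last $b$ rows.*

*Proof.* The matrices $H\in\mathbb R^{b\times N}$ with $H=H\Pi$ form a space of dimension $bk$. For such an $H\ne0$, consider
$$B_t=B+tH,\qquad R_t=R-t^2H^TH .$$
For small $t$ we have $0\preceq R_t\preceq R$, condition (A2) persists, and all $\sigma_a$ stay positive. The error is exactly linear in $t$:
$$\Xi_t=\Xi+t(B^TH+H^TB).$$
We shall choose $H$ so that (A1) persists and $\Lambda$ does not increase.

*Step 1: the weights.* If $u_a=0$, then $Hf=Hg=0$, so $w_a$ is constant in $t$. In that case put $\alpha_a=\beta_a=0$. Otherwise put
$$\alpha_a=\frac p{\sigma_a}\big(\langle Bf,Hg\rangle+\langle Bg,Hf\rangle\big),\qquad\beta_a=\frac{p\varepsilon}{4\nu u_a\sigma_a}\operatorname{tr}(HQ_aH^T).$$
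Taylor expansion gives
$$\frac{w_a(t)}{w_a}=1+t\alpha_a+t^2\Big(\frac{p+1}{2p}\alpha_a^2-\beta_a\Big)+O(t^3).$$
Let $\mathcal T(t)=\sum_aw_a(t)\,x_a\otimes x_a$, with the vectors $x_a$ frozen at $t=0$. Since $\widetilde R_t\preceq\widetilde R$, fact (F2) shows that the potential at time $t$ is at most $\lambda_{\max}(\mathcal T(t))$.

*Step 2: two counts.* Apply (4.1) with $(Z,s)=(\widetilde R,0)$ and with $(Z,s)=(0,1)$. This gives
$$\sum_aw_a\big(\operatorname{tr}\widetilde RQ_a\big)^2\le k\Lambda,\qquad\gamma\sum_aw_a\le\Lambda. \tag{4.4}$$
Hence $\operatorname{tr}\mathcal T(0)\le(k+1)\Lambda$, and at most $4k$ eigenvalues of $\mathcal T(0)$ exceed $\Lambda/2$.

Call a monitor *critical* if $w_a(\operatorname{tr}RQ_a)^2>16\Lambda_0/b$. By (4.4), at most $bk/8$ monitors are critical. Every other monitor satisfies
$$w_au_a^4\le\frac{4\Lambda_0}{b\nu^2}=\frac{2MJ}r\le4\cdot81^r\le2^p .$$
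Since $p\ge4$ and $u_a\le1$, we obtain
$$\sigma_a\ge\varepsilon u_a/2\qquad\text{for every noncritical }a. \tag{4.5}$$

*Step 3: linear conditions on $H$.* By (F3), the top eigenvalue of $\mathcal T(0)$ is simple. If $z$ is a corresponding unit eigenvector, all the numbers $\mu_a=w_a\langle x_a,z\rangle^2$ are positive. Let $\mathcal H$ be the space of all $H=H\Pi$ such that:

1. $f^T(B^TH+H^TB)g=0$ for all $i$, $f\in W_i$ and $g\in V_i$;
2. $\alpha_a=0$ for every critical $a$;
3. $\mathcal T'(0)z$ is orthogonal to all eigenvectors of $\mathcal T(0)$ with eigenvalue above $\Lambda/2$.

If there are no monitors, only the first condition is imposed. That condition preserves (A1). By (4.3) and Step 2,
$$\dim\mathcal H\ge bk-\frac{bk}8-\frac{bk}8-4k\ge\frac{5bk}8 .$$

Since $\Gamma$ has norm $\Lambda$,
$$\|\mathcal T'(0)z\|^2=\Big\|\sum_a\alpha_aw_a\langle x_a,z\rangle x_a\Big\|^2\le\Lambda\sum_a\mu_a\alpha_a^2 .$$
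For $H\in\mathcal H$, the linear term in (F4) vanishes, and the denominators that remain are at least $\Lambda/2$. Therefore
$$\lambda_{\max}(\mathcal T(t))\le\Lambda+t^2\sum_a\mu_a(3\alpha_a^2-\beta_a)+O(t^3). \tag{4.6}$$

*Step 4: a direction of descent.* Define
$$\Sigma=\sum_{a:\,u_a>0}c_a\,\Pi Q_a\Pi,\qquad c_a=\frac{\mu_ap\varepsilon}{4\nu u_a\sigma_a}>0 .$$
With $Y=H\Sigma^{1/2}$ we have $\sum_a\mu_a\beta_a=\|Y\|_F^2$.

Suppose some nonzero $H\in\mathcal H$ has $Y=0$. Then $Hf=Hg=0$ for every monitor, all weights are constant, and Step 1 finishes the proof. This covers the case without monitors. We may thus assume that $H\mapsto Y$ is injective on $\mathcal H$.

Let $\Sigma^+$ be the pseudoinverse of $\Sigma$, and put $K=(\Sigma^+)^{1/2}$. For a monitor with $u_a>0$, the vectors $\Pi f$ and $\Pi g$ lie in the range of $\Sigma$. So $Hf=YKf$ and $Hg=YKg$, and
$$\alpha_a=\frac p{\sigma_a}\langle Y,F_a\rangle,\qquad F_a=Bf\,(Kg)^T+Bg\,(Kf)^T,\qquad\|F_a\|_F^2\le2\tau\operatorname{tr}(Q_a\Sigma^+).$$

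Let $\sum'$ run over the noncritical monitors with $u_a>0$. Consider the nonnegative quadratic form
$$\mathcal F(Y)=3\,{\sum}'\mu_a\frac{p^2}{\sigma_a^2}\langle Y,F_a\rangle^2$$
on $\mathbb R^{b\times N}$. For $H\in\mathcal H$ it equals $3\sum_a\mu_a\alpha_a^2$. By (4.5) and (4.3), its trace is at most
$${\sum}'\frac{24p\tau\nu u_a}{\varepsilon\sigma_a}\,c_a\operatorname{tr}(Q_a\Sigma^+)\le\frac{48p\tau\nu}{\varepsilon^2}\operatorname{tr}(\Sigma\Sigma^+)\le\frac{bk}2 .$$

The image of $\mathcal H$ has dimension at least $5bk/8$. Any orthonormal basis of it therefore contains a $Y$ with $\mathcal F(Y)\le4/5$. For the corresponding $H$, the coefficient of $t^2$ in (4.6) is at most $-1/5$. Every sufficiently small $t\neq0$ now gives the required state. $\square$

### 4.4. Proofs of the upper bounds

*Proof of Theorem 1.2.* Take $b=\lceil240\,r\sqrt D/\varepsilon\rceil\le1000\,rJ\sqrt D/\delta$, and let $A=B$ have $b$ rows. By Lemma 2 we may use $\tau=2$. The second condition in (4.3) then reads $b^2\varepsilon^2\ge55296\,r^2D$, which holds.

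Start from $(0,I)$. Pass to an admissible state that minimizes $\operatorname{tr}R$ for the current bookkeeping; it exists by Lemma 2. If some index is ready, perform a release, which preserves admissibility by Lemma 3, and minimize again.

After at most $nJ$ releases we reach a minimizer at which no index is ready. If $R\ne0$, then (4.2) and Proposition 4.1 contradict minimality. So $R=0$, and $A$ is a $\delta$-sensor. $\square$

*Proof of (1.2).* Take $b=\lceil480\,r(D/\varepsilon)^{2/3}\rceil\le1250\,r(JD/\delta)^{2/3}$. Since $D/\varepsilon\ge1$, we have
$$b^3\varepsilon^2\ge1728\cdot32^2\,r^3D^2,\qquad b^2\varepsilon\ge6912\cdot32\,r^2D .$$
These inequalities say that $b\varepsilon^2\ge1728\,r\nu\max\{\nu,4\varepsilon\}$. So the second condition in (4.3) holds with $\tau=\nu+4\varepsilon$.

We proceed in rounds, starting with no rows and $R=I$. Let $(A^0,R^0)$ be the admissible state at the start of a round, with error $\Xi^0$ and $k_0=\operatorname{rank}R^0\ge1$.

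First perform releases until no index is ready. By (4.2), $r\sum_ih_i\le bk_0/16$. The bookkeeping stays fixed for the rest of the round.

Next minimize $\operatorname{tr}R$ over the admissible states of the form
$$A=\begin{pmatrix}A^0\\B\end{pmatrix},\qquad B\in\mathbb R^{b\times N},\qquad R\preceq R^0 .$$
This set is compact, and it contains the state with $B=0$ and $R=R^0$. For each of its states and each net vector $f$, condition (A2) and Lemma 2 give
$$\|Bf\|^2=f^T(R^0-R)f+f^T(\Xi-\Xi^0)f\le\nu+4\varepsilon=\tau .$$

Suppose the minimizer had rank $k>k_0/2$. Then $r\sum_ih_i\le bk/8$, and Proposition 4.1 would contradict minimality. So each round at least halves the rank of the reserve.

After at most $\lfloor\log_2N\rfloor+1$ rounds we have $R=0$. The resulting $\delta$-sensor has at most $b\log_2(2N)$ rows. $\square$

*Remark 4.1.* The upper bounds hold over $\mathbb C$ with $r$ and $N$ doubled. Let $A$ be a real sensor on $\mathbb C^N=\mathbb R^{2N}$. The map $f\mapsto(Af-\mathrm iA(\mathrm if))/\sqrt2$ is complex linear, and the squared norm of its value is the mean of $\|Af\|^2$ and $\|A(\mathrm if)\|^2$.

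## 5. Recovery by direct fusion

**Proposition 5.1.** *Let $A$ be a $\delta$-sensor for a fusion frame with bounds $C$ and $D$. Given the data (1.1), put $\widehat x=S^{-1}\sum_iP_iA^Ty^{(i)}$. Then, for every $x\in\mathbb R^N$,*
$$\|\widehat x-x\|\le\delta\sqrt{\frac DC}\,\|x\|+\sqrt{\frac{1+\delta}C}\Big(\sum_i\|e^{(i)}\|^2\Big)^{1/2}.$$

*Proof.* We have $\widehat x-x=S^{-1}\sum_iz_i$, where
$$z_i=P_i(A^TA-I)P_ix+P_iA^Te^{(i)}\in W_i,\qquad\|z_i\|\le\delta\|P_ix\|+\sqrt{1+\delta}\,\|e^{(i)}\| .$$
The map $L:(z_i)\mapsto S^{-1}\sum_iz_i$ on $\bigoplus_iW_i$ satisfies $LL^*=S^{-1}$, so $\|L\|\le C^{-1/2}$. The claim follows from $\sum_i\|P_ix\|^2\le D\|x\|^2$. $\square$

## 6. Conclusion

A bound on the redundancy of a fusion frame lowers the cost of accuracy for a shared sensor from $\delta^{-2}$ to $\delta^{-2/3}$, up to logarithms. No smaller exponent is possible.

Our upper and lower bounds differ by a factor $O(J^{2/3}\log(2N))$. Among bounds that do not involve $N$ at all, we have only shown that the best exponent lies between $2/3$ and $1$. The sensor depends on the fusion frame, and its existence is proved by compactness, so we make no claim about the time needed to compute it.
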